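# Learning the Decisions of Committees from Longest Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Salant showed that the majority relation of three linear orderings on $N$ alternatives cannot be learned exactly without seeing every pair, but can be learned approximately from $O(N)$ random examples. We give a short proof from first principles, valid for every odd committee size. For approximate learning, each member is replaced by an ordering built from at most $N$ examples, namely the first arcs of longest paths, and one union bound finishes the argument. The proof uses no Vapnik–Chervonenkis theory.

## 1 Introduction

Suppose that three people each rank $N$ alternatives and settle every comparison between two alternatives by majority vote. An observer sees some of the outcomes, but never the individual votes. How many outcomes are needed to predict the others? Salant [16, 17] showed that the answer depends sharply on whether a few mistakes are tolerated. We give a simpler proof of this result. Our theorem numbers and comparisons follow [16].

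For *exact learning*, the relevant measure is Rubinstein's describability [15], the number of well-chosen examples needed to identify a relation.

**Theorem 1.** For every odd $r\ge 3$, the class of relations induced by $r$-member committees has describability $\binom N2$.

**Theorem 2.** A learner who identifies such a relation by querying pairs needs $\binom N2$ queries in the worst case.

In *approximate learning*, the examples are drawn from an arbitrary unknown distribution. With probability at least $1-\delta$, the learner must name a committee of the same size whose error is at most $\epsilon$.

**Theorem 3.** For fixed $0<\epsilon,\delta<1/2$, the number of examples needed to learn three-member committees is $\Theta(N)$.

Theorems 1 and 3 together form the main result of [16]. The upper bound in Theorem 3 is the difficult part. It is the case $r=3$ of the following statement.

**Theorem 4.** For every odd $r\ge3$, committees of $r$ members can be learned from any number
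$$m\ \ge\ \frac2\epsilon\left(rN\ln\frac{4r}{\epsilon}+\ln\frac1\delta\right)\tag{1}$$
of examples. For fixed $\epsilon$ and $\delta$, $O(N\min\{r\log r,\,N\})$ examples suffice.

This implies the bound $O(N\min\{r^2\log r,\ r\log N\})$ of [16], as one sees by treating $r\le N$ and $r>N$ separately.

Salant's upper bound has four ingredients: the Vapnik–Chervonenkis (VC) dimension of linear orderings [11], the Sauer–Shelah lemma, a covering argument with entropy estimates, and the theorem that converts VC-dimension into sample size. The shortest earlier route we know replaces the covering argument by the standard product bound for combinations of classifiers [1, 3]. That route also gives the order $Nr\log r$, so we do not claim this order as new. It still needs the other three ingredients, including the double-sampling argument behind the last one. Our proof needs none of the four. It is contained in Section 4.2 and invokes no outside theorem.

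The method is sample compression, due to Littlestone and Warmuth [12] (see also [6]), whose union bound we reproduce in full. Majority votes of compressed hypotheses are familiar from boosting [7]. That a single ordering can be compressed to $O(N)$ examples also follows from general results on hyperplane arrangements and oriented matroids [2, 4, 13]. Our contribution is to observe that the classical longest-path labelling of Gallai and Roy [8, 14] supplies the compression in a few lines, and that this settles the committee problem directly.

Salant also considers *$\alpha$-decisive societies*, where $0<\alpha<1/2$. These have arbitrarily many members, and each decision is supported by a fraction at least $\frac12+\alpha$ of them.

**Theorem 5.** For fixed $\epsilon$ and $\delta$, $\alpha$-decisive societies can be learned from $O(N\alpha^{-2}\log\frac1\alpha)$ examples.

Section 5 derives this from the same longest-path lemma and two standard results. Theorems 1–4 do not depend on that section.

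## 2 Preliminaries

Let $X$ be a set of $N\ge2$ numbered alternatives, and write $[k]=\{1,\dots,k\}$. An *arc* is an ordered pair $(a,b)$ of distinct alternatives, read as "$a$ is chosen over $b$."

**Definition 2.1** *A tournament is a set of arcs containing exactly one of $(a,b)$ and $(b,a)$ for every pair $\{a,b\}$. An example of a tournament is one of its arcs.*

We identify a linear ordering with the tournament of all arcs $(a,b)$ such that $a$ is ranked above $b$. For odd $r$, the *majority* of linear orderings $P_1,\dots,P_r$ consists of the arcs that lie in more than half of them. The class of all such tournaments is denoted by $r\mathit{Maj}$. It contains every linear ordering, since a committee may be unanimous.

## 3 Exact learning of committees

### 3.1 Definitions

**Definition 3.1** *The describability of a class $C$ of tournaments is the least $k$ such that every $c\in C$ has a set of at most $k$ examples that is contained in no other member of $C$.*

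Listing all the arcs shows that this number is at most $\binom N2$.

### 3.2 Reversing one decision

As in [16], the point is that a committee can reverse a single arc of a linear ordering. We use the cancelling pair of voters of McGarvey [18].

**Proof of Theorems 1 and 2.** Let $P$ be a linear ordering and let $(a,b)\in P$. List the other alternatives as $z_1,\dots,z_{N-2}$. The orderings
$$b\succ a\succ z_1\succ\dots\succ z_{N-2}\qquad\text{and}\qquad z_{N-2}\succ\dots\succ z_1\succ b\succ a$$
both choose $b$ over $a$, and they disagree on every other pair. The majority of these two and $P$ is therefore $P$ with only $(a,b)$ reversed. Adding pairs of opposite orderings puts this tournament in $r\mathit{Maj}$ for every odd $r\ge3$.

Hence every description of $P$ must include every arc of $P$. Likewise, a learner whose queries are answered according to $P$ cannot identify $P$ while any pair remains unasked. □

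## 4 Approximate learning of committees

### 4.1 Definitions

Fix a target tournament $c$ and a probability distribution $\mathcal D$ on pairs of alternatives. A *random example* is the arc of $c$ on a pair drawn from $\mathcal D$. The *error* of a tournament $h$ is the probability that a random example does not belong to $h$.

**Definition 4.1** *Let $0<\epsilon,\delta<1/2$. A class $C$ is learnable from $m$ examples in the probably approximately correct (PAC) model if some learner has the following property. For every $c\in C$ and every $\mathcal D$, given $m$ independent random examples, it outputs a tournament $h\in C$ that has error at most $\epsilon$ with probability at least $1-\delta$.*

### 4.2 The PAC-learnability of $r\mathit{Maj}$

For any set $F$ of arcs, let $\ell_F(a)$ be the number of arcs in a longest directed path in $F$ starting at $a$. Paths do not repeat vertices. Let $L(F)$ be the linear ordering that ranks the alternatives by decreasing $\ell_F$, breaking ties by their numbers.

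**Lemma 4.2** *Every set $A$ of arcs without directed cycles has a subset $F$, with at most one arc leaving each alternative, such that $A\subseteq L(F)$.*

**Proof.** If $(a,b)\in A$, then no path in $A$ from $b$ visits $a$, so $\ell_A(a)>\ell_A(b)$. Thus $A\subseteq L(A)$.

For each $a$ with $\ell_A(a)>0$, put into $F$ the first arc of one longest path from $a$. This arc lowers $\ell_A$ by exactly one, so following $F$ from any $a$ gives a path with $\ell_A(a)$ arcs. Hence $\ell_F=\ell_A$ and $L(F)=L(A)$. □

**Proof of Theorem 4.** Let $e_1,\dots,e_m$ be the examples. A *selection* is a set $J\subseteq[r]\times[m]$ with $|J|\le rN$, where $(i,t)\in J$ means that member $i$ is given example $t$. Let $h_J\in r\mathit{Maj}$ be the majority of the orderings
$$L(\{e_t:(i,t)\in J\}),\qquad i=1,\dots,r .$$
The learner tries all selections and outputs the first $h_J$ that contains all the examples.

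*Such a selection exists.* Let the target be the majority of $P_1,\dots,P_r$. Apply Lemma 4.2 to $A_i=P_i\cap\{e_1,\dots,e_m\}$, and give member $i$ one occurrence of each of the at most $N$ arcs in the resulting set $F_i$. Every example lies in more than half of the sets $A_i$, and so in more than half of the orderings $L(F_i)$.

*The output is probably accurate.* Fix a selection $J$ before the sample is drawn, and condition on the at most $rN$ examples that it uses. This determines $h_J$, while the remaining examples are still independent random examples. So the probability that $h_J$ has error greater than $\epsilon$ and yet contains all the examples is at most
$$(1-\epsilon)^{m-rN}\le 2^{rN}e^{-\epsilon m}.$$
With $p=\epsilon/(2r)<1$, the number of selections is at most
$$\sum_{J\subseteq[r]\times[m]}p^{|J|-rN}=p^{-rN}(1+p)^{rm}\le(2r/\epsilon)^{rN}e^{\epsilon m/2}.$$
By the union bound, the learner fails with probability at most $(4r/\epsilon)^{rN}e^{-\epsilon m/2}$, which is at most $\delta$ under (1).

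A union bound over all tournaments shows that the failure probability is also at most $2^{\binom N2}e^{-\epsilon m}$. So for fixed $\epsilon$ and $\delta$, $O(N^2)$ examples suffice whatever the value of $r$. □

### 4.3 Linearly many examples are necessary

The lower bound is the usual argument that unseen coin tosses cannot be predicted.

**Definition 4.3** *A class $C$ shatters a set of pairs if every way of orienting these pairs occurs in some member of $C$. The largest size of a shattered set is the VC-dimension $VCD(C)$.*

**Proposition 4.4** *If $C$ shatters $d\ge1$ pairs, then learning $C$ requires at least $(1-2\epsilon)d$ examples.*

**Proof.** Let $\mathcal D$ be uniform on these pairs, and choose a target that orients them by independent fair coins. After $m<(1-2\epsilon)d$ examples, more than $2\epsilon d$ of the pairs are unseen. Given the sample and the learner's output, their orientations are still independent and fair. So with probability at least $1/2$ the output is wrong on at least half of them, and then its error exceeds $\epsilon$. For some fixed target, the failure probability is therefore at least $1/2>\delta$. □

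**Proof of Theorem 3.** Theorem 4 gives the upper bound. A linear ordering can place any set of other alternatives above a given alternative $a$, and the rest below it. So $r\mathit{Maj}$ shatters the $N-1$ pairs containing $a$, and Proposition 4.4 gives the lower bound. □

This completes the proof of the main result.

## 5 Large committees and decisive societies

Lemma 4.2 also recovers the upper bounds on VC-dimension in [16], and lowers the bound $99N$ for three members to $15N$.

**Proposition 5.1** *We have $VCD(3\mathit{Maj})<15N$, and $VCD(r\mathit{Maj})\le 2rN\log_2(6r)$ for every odd $r$. The class of tournaments induced by $\alpha$-decisive societies has VC-dimension at most $N\alpha^{-2}\ln(2\alpha^{-2})$.*

**Proof.** Fix $M=\lambda N$ pairs, of which $d_a$ contain the alternative $a$. The restriction $A$ of a linear ordering to these pairs is determined by the set $F$ of Lemma 4.2, because $A$ is also the restriction of $L(F)$. To specify $F$, we choose for each $a$ one of its $d_a$ pairs, or none. By the inequality of arithmetic and geometric means, the number of such restrictions is at most
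$$\prod_{a\in X}(1+d_a)\le(1+2\lambda)^N.\tag{2}$$
(The product bound on acyclic orientations is known; see [9].)

If $r\mathit{Maj}$ shatters the pairs, then $2^M\le(1+2\lambda)^{rN}$, that is,
$$2^\lambda\le(1+2\lambda)^r.\tag{3}$$
This fails for $r=3$ and $\lambda=15$, since $2^{15}=32768>29791=31^3$. Subsets of shattered sets are shattered, so $VCD(3\mathit{Maj})<15N$.

Now suppose that $\alpha$-decisive societies shatter the pairs. We use Salant's averaging argument: every orientation agrees with some member of a society that realizes it on at least $(\frac12+\alpha)M$ pairs. Hoeffding's inequality [10] states that $M$ independent fair coins show at least $(\frac12+\alpha)M$ heads with probability at most $e^{-2\alpha^2M}$. Apply it to a uniformly random orientation and sum over the restrictions counted in (2). This gives $1\le(1+2\lambda)^Ne^{-2\alpha^2M}$, that is,
$$2\alpha^2\lambda\le\ln(1+2\lambda).\tag{4}$$

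Both (3) and (4) have the form $\lambda\le K\ln(1+2\lambda)$ with $K>1$, where $K=r/\ln2$ or $K=1/(2\alpha^2)$. Using $\ln u\le u-1$ at $u=(1+2\lambda)/(4K)$, we get
$$\lambda\le K\ln(4K)+\tfrac14+\tfrac\lambda2-K .$$
Hence $\lambda\le2K\ln(4K)$, which gives the two remaining bounds. □

**Proof of Theorem 5.** Blumer, Ehrenfeucht, Haussler and Warmuth [3, Theorem 2.1] prove the following for a finite class $C$ of VC-dimension $d$. Any learner that outputs a member of $C$ consistent with the sample learns $C$ from $O\big(\epsilon^{-1}(d\log\frac1\epsilon+\log\frac1\delta)\big)$ examples, with an absolute implied constant. Combine this with Proposition 5.1. □

**Remark.** For fixed $\epsilon$ and $\delta$, Theorem 4 has the right order in both $r$ and $N$. Erdős and Moser [5] proved that every tournament on $n\ge2$ alternatives is the strict majority of $O(n/\log n)$ linear orderings. If their number is even, one can be dropped, and opposite pairs can always be added. So there is an absolute constant $\beta>0$ such that, for large odd $r$, committees of $r$ members realize every tournament on $n=\min\{N,\lfloor\beta r\log r\rfloor\}$ alternatives.

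Take $\lfloor N/n\rfloor$ disjoint blocks of $n$ alternatives. By concatenating each member's orderings of the blocks, with any leftover alternatives last, we shatter all the pairs inside blocks. There are at least $N(n-1)/4$ of these, so Proposition 4.4 gives the lower bound $\Omega(N\min\{r\log r,N\})$. For bounded $r$, the $N-1$ pairs used in Section 4.3 suffice.

## 6 Concluding remarks

The proofs explain the gap between the two kinds of learning. A teacher must exclude every competing committee, and a competitor may differ from the target on just one pair. An approximate learner only has to find some committee that fits the sample. Such a committee can always be rebuilt from $rN$ examples, and the other examples then serve as an independent test of it.

As in [16], the bounds concern the number of examples and not the running time. Our learner searches through all selections, because it does not know which members supported which decisions. The proof therefore does not answer Salant's question of whether three-member committees can be learned from few examples in polynomial time.
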